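# ON WAIT-AND-SEE STOCHASTIC LINEAR PROGRAMS: A SHORT PROOF OF FINITE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof that Patel's bisection algorithm encloses the mean optimal value of a wait-and-see linear program in an interval of any prescribed positive length. The number of splits has a bound that does not depend on the distribution. The random right hand side may have any distribution on a bounded box, provided the program has an optimal solution at every point of that box. The proof uses elimination of variables and random rounding, and quotes no theorem from linear programming or convex analysis.

## Introduction

A planner who sees each year's supplies before allocating them solves a different linear program every year. The worth of an investment in capacity then depends on the mean of the optimal value. Patel [1] met this problem in planning the transport of milk between four regions of India. His algorithm divides the range of the supplies into boxes, bounds the conditional mean above and below on each box, and bisects boxes until the overall bounds are close. His main theorem is that, for supplies confined to a box on which the program has an optimum, the process stops within a number of steps that can be bounded without knowing the distribution.

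We prove this theorem, including the validity of the bounds, from two observations. Eliminating the decision variables shows that the optimal value is a minimum of finitely many affine functions, which gives Jensen's inequality and a Lipschitz estimate at once. Rounding the right hand side at random to a corner of its box turns the lower bound into an expected optimal value. Both bounds are then instances of one inequality, and their difference compares the optimal values at two points of the same box.

These devices are not new. The lower bound is that of Edmundson and Madansky [2], treated for dependent components by Patel and later by Kall [3] and Frauendorfer [4]. The closest modern account we know is that of Maggioni and Pflug [5], as presented in the survey [6]. It obtains the two bounds by moving mass to the mean and to the extreme points of each cell. Pagès and Wilbertz [7] use mean-preserving random maps onto a grid, and independent rounding of coordinates is familiar from Raghavan and Thompson [8]. The elimination is that of Fourier and Motzkin [9]. Balakrishnan, Boyd and Balemi [10] prove termination of longest-edge bisection in global optimization by estimating the volumes and shapes of boxes. We use instead a one-sided form of Patel's count of halvings. Our contribution is the shortened proof, and the Conclusion lists the steps it removes.

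## Some results needed for the algorithm

**Problem (P)**

$$z(e)=\max\{cx:\ A_1x\le e,\ A_2x\le b,\ x\ge 0\},\qquad e\in\mathbb R^k .$$

A *box* is a product of $k$ closed bounded intervals. The random vector $\tilde e$ takes its values in a box $S$, and (P) is assumed to have an optimal solution for every $e\in S$. The components of $\tilde e$ may be dependent and may have atoms. We write $|e|$ for the maximum norm of a vector and $|B|$ for the length of the longest edge of a box $B$.

**Result 1**

For every random vector $Y$ with values in $S$,

$$E\,z(Y)\le z(EY). \tag{1}$$

There is also a constant $C>0$ such that

$$|z(e)-z(e')|\le C\,|e-e'|\qquad\text{for all } e,e'\in S. \tag{2}$$

**Proof**

For $e\in S$, we have $t\le z(e)$ exactly when some $x$ satisfies

$$t-cx\le0,\qquad A_1x-e\le 0,\qquad A_2x-b\le 0,\qquad -x\le0 .$$

To eliminate one unknown from such a system, keep the inequalities in which it does not occur, and require each of its lower bounds to be at most each of its upper bounds. Eliminate all components of $x$ in this way.

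Each resulting inequality is a nonnegative combination of the original ones. It is therefore either free of $t$ or equivalent to $t\le a_s(e)$ with $a_s$ affine. Those free of $t$ hold on $S$, since $t=z(e)$ is a solution. Hence $z=\min_s a_s$ on $S$, where the family $\{a_s\}$ is finite, and is nonempty because $z$ is finite.

Now $E\min_s a_s(Y)\le\min_s E\,a_s(Y)=\min_s a_s(EY)$, which is (1). Also $|z(e)-z(e')|\le\max_s|a_s(e)-a_s(e')|$, which gives (2).

(Q.E.D.)

Suppose that $S$ has been divided into boxes $S_r$ by successive bisections, with the points on each cut assigned to the lower half. Let $p_r$ be the probability that $\tilde e$ is assigned to $S_r$. Boxes with $p_r=0$ are discarded. For the others, let $\tilde e_r$ have the corresponding conditional distribution, and let $\bar e_r\in S_r$ be its mean.

For $S_r=\prod_i[l_i,u_i]$, write the $i$th component of $\tilde e_r$ as $l_i+\lambda_i(u_i-l_i)$, taking $\lambda_i=0$ if $l_i=u_i$. For $j\in\{0,1\}^k$, let $v(j)$ be the corner with components $l_i+j_i(u_i-l_i)$. With the convention $0^0=1$, Patel's bounds are

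$$UB_r=z(\bar e_r),\qquad LB_r=\sum_{j\in\{0,1\}^k}E\Big[\prod_{i=1}^k\lambda_i^{j_i}(1-\lambda_i)^{1-j_i}\Big]\,z(v(j)),$$

$$UB=\sum_r p_r\,UB_r,\qquad LB=\sum_r p_r\,LB_r .$$

We call $UB_r-LB_r$ the *gap* of $S_r$.

Fix a tolerance $\varepsilon>0$ and any $\delta>0$ such that

$$|z(e)-z(e')|<\varepsilon\quad\text{whenever } e,e'\in S \text{ and } |e-e'|<\delta. \tag{3}$$

By (2), one choice is $\delta=\varepsilon/C$.

**Lemma 1**

We have $LB\le E\,z(\tilde e)\le UB$, and every box with $|S_r|<\delta$ has gap less than $\varepsilon$.

**Proof**

Given $\tilde e_r$, round its components independently, the $i$th up to $u_i$ with probability $\lambda_i$ and down to $l_i$ otherwise. Call the resulting corner $V$. The weights in $LB_r$ are the probabilities of the $2^k$ outcomes, so $LB_r=E\,z(V)$.

The conditional mean of $V_i$ is $l_i+\lambda_i(u_i-l_i)$, so $E(V\mid\tilde e_r)=\tilde e_r$. Apply (1) first to $V$ given $\tilde e_r$, and then to $\tilde e_r$:

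$$LB_r=E\,z(V)\ \le\ E\,z(\tilde e_r)\ \le\ z(\bar e_r)=UB_r .$$

Averaging with the weights $p_r$ proves the first claim. The gap equals $E[z(\bar e_r)-z(V)]$, and both $\bar e_r$ and $V$ lie in $S_r$, so (3) proves the second.

(Q.E.D.)

## Algorithm

Begin with the single box $S$.

1. Compute $UB$ and $LB$. If $UB-LB<\varepsilon$, stop.
2. Otherwise choose a box of largest gap, split it by halving a longest edge, and return to step 1.

Ties may be broken in any way. The flow chart of [1] is missing from the copy available to us, so these rules are taken from the convergence proof given there. The proof below applies equally to any rule that chooses a box of gap at least $\varepsilon$, which Patel calls a "live" box.

## Proof of Finite Convergence

Let $L_1,\dots,L_k$ be the edge lengths of $S$. Let $\beta_i$ be the least nonnegative integer with $L_i/2^{\beta_i}<\delta$, and put $N=\sum_i\beta_i$. These numbers do not involve the distribution of $\tilde e$. The *level* of a box is the number of bisections leading from $S$ to it.

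**Theorem 1**

Suppose (P) has an optimal solution at every point of the box $S$, and let $\varepsilon,\delta>0$ satisfy (3). For every distribution of $\tilde e$ on $S$, the algorithm stops after at most $2^N-1$ splits, with

$$LB\le E\,z(\tilde e)\le UB<LB+\varepsilon .$$

No box has level above $N$, and every box of level $N$ has gap less than $\varepsilon$.

**Proof**

Since $UB-LB$ is an average of the gaps, the box chosen in step 2 has gap at least $\varepsilon$. By Lemma 1 its longest edge has length at least $\delta$. Thus an edge shorter than $\delta$ is never halved, and on the way from $S$ to any box the $i$th edge is halved at most $\beta_i$ times.

Every level is therefore at most $N$. At level $N$ the $i$th edge has been halved exactly $\beta_i$ times for each $i$, so the gap is less than $\varepsilon$ by Lemma 1.

At most $2^d$ boxes of level $d$ ever arise, so there are at most $\sum_{d<N}2^d=2^N-1$ splits. The displayed inequalities follow from Lemma 1 and the stopping test.

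(Q.E.D.)

Patel chooses $\delta$ to satisfy (3) with $\varepsilon/2$ in place of $\varepsilon$. Every such $\delta$ is allowed here. The argument therefore establishes his Theorems 1 and 2 and his bound of $2^N+1$ iterations.

## The Bound for the Milk Grid Problem

The elimination in Result 1 need not be carried out to find $C$. In the milk grid model of [1], $e$ consists of four nonnegative regional supplies. Transport costs are nonnegative, and no price exceeds 2.5 thousand rupees per tonne.

Take an optimal plan for $e$. It can be made feasible for $e'$ by reducing the shipments from each region $i$ by at most $|e_i-e_i'|$ in total, and reducing sales at the destinations by the same amounts. The objective falls by at most $2.5\sum_i|e_i-e_i'|\le10\,|e-e'|$. By symmetry, (2) holds with $C=10$.

Take $\delta=\varepsilon/10$. Since $2^{\beta_i}\le\max(1,2L_i/\delta)$, the number of splits is less than

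$$\prod_{i=1}^4\max\left(1,\frac{20L_i}{\varepsilon}\right)$$

for every joint distribution of the supplies on $S$. This is a worst-case guarantee and may far exceed the work needed in a particular run.

## Conclusion

The table shows what has replaced each part of the original argument.

| In [1] | Here |
|---|---|
| A proof of concavity, a quoted continuity theorem, a quoted Jensen inequality, and compactness for uniform continuity | One elimination, proved in full, which also covers the boundary of the set of feasible right hand sides |
| An induction showing that the $2^k$ weights sum to one, and an expansion showing that they reproduce the point | The weights are the probabilities of a rounding, whose mean is read one coordinate at a time |
| Separate two-sided comparisons of $UB_r$ and $LB_r$ with the true conditional mean | The identity $UB_r-LB_r=E[z(\bar e_r)-z(V)]$ |
| An assertion of the edge lengths at level $N$ | The observation that a short edge is never halved |

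A proof assembled from the later results in [5] and [10] would still have to verify the product weights and establish concavity and continuity of $z$. It would also use estimates of the volumes and shapes of the boxes. Result 1 and the rounding supply the former directly, and the latter are not needed.
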